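# A Short Proof of Universal Approximation for Deep Boltzmann Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Deep Boltzmann Tree (DBT) is a latent tree model built from the junction tree of a Markov random field. Piatkowski showed that it approximates the field arbitrarily well when every hidden unit has as many states as the largest clique. We give a shorter, self-contained proof, consisting of the chain rule and one inequality. It needs no case distinction on edges, no partition function and no limit. It also yields a pointwise bound and covers distributions with zeros. The companion theorem on Deep Boltzmann Machines receives a direct proof as well, with one hidden layer instead of two and with zero error for positive distributions. A small example shows that, for DBTs, neither the number of states nor the approximate conclusion can be improved in general.

**Keywords:** Deep Boltzmann Machine · Junction Tree · Universal Approximation

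## 1 Introduction

Hidden variables allow a model with pairwise interactions to express dependencies of higher order. A basic question about such a model is how large it must be to approximate a given distribution. For Deep Boltzmann Machines (DBMs) [10] whose hidden layers have the width and the state spaces of the visible layer, approximating all distributions takes exponentially many layers [5]. Structured distributions can be much cheaper to represent [14, 7, 9].

Piatkowski [8] lets the hidden state spaces grow with the cliques of the target. His Deep Boltzmann Tree (DBT) has one hidden unit for each clique and each separator of a junction tree. The main theorem of that work [8, Thm. 2] says that the DBT approximates the target arbitrarily well. It implies the same for DBMs with two hidden layers [8, Thm. 3].

The only proof of the main theorem that we know of is the original one. It places the clique potentials on selected edges, penalizes disagreement between neighboring units, and analyzes the partition function as the penalty tends to infinity. This resembles the textbook reduction of a Markov random field to a pairwise one [12]. Since the model is unnormalized, the argument must account for every joint state of the hidden units.

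We use conditional probabilities as edge potentials, so the model is normalized from the start. It then suffices to inspect *one* hidden state for each visible state, because the others can only add mass.

The ingredients are classical. The DBT, and the encoding of clique states as hidden states, are from [8]. Wang et al. [13, Sec. 3.4] had earlier let each latent variable of a tree copy the entire visible vector. Equation (3) below is the conditional form of the junction tree factorization [4, 3], which we derive rather than quote. Mixing with the uniform distribution is ordinary smoothing.

We make three contributions:

- We give a short proof of the DBT theorem, in a stronger pointwise form and without assuming positivity.
- We prove the DBM theorem directly. One hidden layer suffices, and positive targets are represented exactly.
- We show that the DBT theorem fails with one state fewer, and that its error cannot in general be zero.

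## 2 Notation and Background

All state spaces are finite and logarithms are natural. For probability mass functions (pmfs) $\mathbb P$ and $\mathbb Q$, let $\mathrm{KL}[\mathbb P\|\mathbb Q]=\sum_{x:\mathbb P(x)>0}\mathbb P(x)\log(\mathbb P(x)/\mathbb Q(x))$. In particular, $\mathbb Q\ge e^{-\epsilon}\,\mathbb P$ implies $\mathrm{KL}[\mathbb P\|\mathbb Q]\le\epsilon$.

### 2.1 Graphical Models

Let $G=(V,E)$ be an undirected graph with $n$ vertices, and let $X=(X_v:v\in V)$ have pmf $\mathbb P_G$. For $A\subseteq V$, the subvector $X_A$ takes values in $\mathcal X_A=\prod_{v\in A}\mathcal X_v$.

A set $S$ *separates* $A$ from $A'$ if every path from $A$ to $A'$ meets $S$. The sets may overlap, and a single vertex counts as a path. We say that $X$ has *conditional independence structure* $G$ if $X_A$ and $X_{A'}$ are independent given $X_S$ whenever $S$ separates $A$ from $A'$.

This is our only assumption on $X$. It covers the targets of [8], which are products of positive functions on the cliques of $G$:

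$$\mathbb P_G(x)\propto\prod_C\psi_C(x_C).\tag{1}$$

Indeed, let $W$ be the set of vertices reachable from $A$ by paths avoiding $S$. Each clique lies in $W\cup S$ or in $V\setminus W$. So (1) makes $X_{W\cup S}$ and $X_{V\setminus W}$ independent given $X_S$, and these two index sets contain $A$ and $A'$, respectively.

A *junction tree* $J$ of $G$ is a tree on the maximal cliques of a chordal completion of $G$, with a separator vertex $C\cap C'$ inserted into each edge $\{C,C'\}$. Each vertex $t$ of $J$ thus carries a set $B_t\subseteq V$, its *bag*. The definition of a junction tree requires the following:

- **(J1)** Every vertex and every edge of $G$ lies in some bag.
- **(J2)** For each $v\in V$, the tree vertices whose bags contain $v$ form a subtree.

As in the proof in [8], $C_{\max}$ is the clique of $J$ with the largest state space. The completion need not be minimal.

### 2.2 Deep Boltzmann Machines

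Let $N$ be a graph whose vertices, called *units*, are the visible variables $v\in V$ and some hidden variables. A weight vector $\theta$ assigns a real number to each edge and each joint state of its two ends. For a joint state $z=(x,h)$ of the visible and hidden units, put

$$\mathbb P_N(z)\propto\prod_{\{s,t\}\in E(N)}\exp\theta_{st}(z_s,z_t),\qquad \mathbb P'_N(x)=\sum_h\mathbb P_N(x,h).\tag{2}$$

Choosing $\theta$ amounts to choosing a strictly positive *potential* $\exp\theta_{st}$ on each edge.

In a *$q$-state DBM*, the visible layer is followed by $L$ layers of hidden units with $q$ states each, and consecutive layers are completely connected.

## 3 Deep Boltzmann Trees

The DBT $T$ of [8, Alg. 1] is built from a junction tree $J$ in two steps:

1. Turn every vertex of $J$ into a hidden unit.
2. Attach each visible unit $v$ as a leaf to one clique that contains $v$.

We allow any junction tree and any such attachment. We give the visible unit $v$ the bag $\{v\}$, so that (J1) and (J2) hold for $T$ as well.

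**Theorem 1 (Universal Approximation by DBTs; cf. [8, Thm. 2]).** *Let $X$ have conditional independence structure $G$, and let $T$ be a DBT for $G$ whose hidden units have at least $|\mathcal X_{C_{\max}}|$ states each. For every $\epsilon>0$ there is a weight vector $\theta$ such that*

$$\mathbb P'_T(x)\ge e^{-\epsilon}\,\mathbb P_G(x)\quad\text{for all }x,$$

*and hence $\mathrm{KL}[\mathbb P_G\|\mathbb P'_T]\le\epsilon$.*

*Proof.* Root $T$ and number its units $1,\dots,m$ so that each $t>1$ comes after its parent $p(t)$. For $t=1$, conditioning on the parent is omitted below. Unit $t$ has $q_t\ge|\mathcal X_{B_t}|$ states, so we may regard $Y_t=X_{B_t}$ as a random state of $t$. For a visible unit, this is the variable itself.

The bag $B_{p(t)}$ separates $B_t$ from $B_1\cup\dots\cup B_{t-1}$. To see this, take a path in $G$ from $B_t$ to $B_s$ with $s<t$. Each vertex of the path determines a subtree of $T$ by (J2), and consecutive subtrees overlap by (J1). Their union is connected and contains both $t$ and its non-descendant $s$, so it contains $p(t)$. Thus the path meets $B_{p(t)}$. For $\mathbb P_G(x)>0$ and $y_t=x_{B_t}$, the chain rule therefore gives

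$$\mathbb P_G(x)=\prod_{t=1}^m\mathbb P_G(y_t\mid y_1,\dots,y_{t-1})=\prod_{t=1}^m\mathbb P_G(y_t\mid y_{p(t)}).\tag{3}$$

Let $\lambda=e^{-\epsilon/m}$. Draw the states of the units in order, each given its parent, from the positive tables

$$K_t(b\mid a)=\lambda\,\mathbb P_G(Y_t=b\mid Y_{p(t)}=a)+\frac{1-\lambda}{q_t},\tag{4}$$

where a conditional pmf given a null event is chosen arbitrarily. The resulting pmf $\prod_tK_t$ has the form (2): use $K_t$ as the potential of $\{p(t),t\}$, and multiply $K_1$ into the potential of $\{1,2\}$. Keeping a single term of the sum over hidden states, we obtain for $\mathbb P_G(x)>0$

$$\mathbb P'_T(x)\;\ge\;\prod_{t=1}^mK_t(y_t\mid y_{p(t)})\;\ge\;\lambda^m\,\mathbb P_G(x)\;=\;e^{-\epsilon}\,\mathbb P_G(x).\qquad\square\tag{5}$$

In words, each unit follows the target's conditional law with probability $\lambda$ and otherwise picks a state at random. With probability $e^{-\epsilon}$ all units follow the target, and then the leaves hold an exact sample.

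The proof in [8] starts from the clique weights of the completion and defines two types of edges, each with three kinds of weights. It then matches the unpenalized joint states with the visible states, splits the partition function accordingly, and passes to a limit. Here the single formula (4) serves all edges, and inconsistent or surplus hidden states are never examined. The Hammersley–Clifford theorem is not used, which is why zeros are allowed.

The DBM theorem [8, Thm. 3] follows from Theorem 1 by placing the cliques in the first hidden layer and the separators in the second, as in [8]. The second layer can in fact be omitted. We use the familiar device of one hidden unit per factor [14, 12], together with the fact that summing out one hidden layer gives a product of mixtures [6].

**Theorem 2 (One Hidden Layer Suffices; cf. [8, Thm. 3]).** *Let $X$ have conditional independence structure $G$. Let $M$ be a $q$-state DBM with $L\ge1$ hidden layers of $n$ units each, where $q\ge|\mathcal X_{C_{\max}}|$. For every $\epsilon>0$ there are weights with $\mathrm{KL}[\mathbb P_G\|\mathbb P'_M]\le\epsilon$. If $\mathbb P_G$ is strictly positive, there are weights with $\mathbb P'_M=\mathbb P_G$.*

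*Proof.* We first recall why $J$ has at most $n$ cliques [2]. Root $J$ at a clique. By maximality, every other clique $C$ contains a variable that is missing from the next clique towards the root. By (J2), $C$ is the unique topmost clique containing that variable. The root is topmost for all of its variables. So each clique has a variable of its own, and we can give it its own unit in the first hidden layer.

Next, $M$ represents exactly every pmf proportional to $\prod_Cf_C(x_C)$, where the $f_C$ are positive functions on the cliques of $J$. For a clique $C$, consider the matrix

$$I_\delta(x_C,a)=\prod_{v\in C}\big(\delta+\mathbf 1[x_v=a_v]\big),\qquad x_C,a\in\mathcal X_C.$$

It tends to the identity as $\delta\to0$. Hence, for small $\delta>0$, the vector $g=I_\delta^{-1}f_C$ exists and is positive, and

$$f_C(x_C)=\sum_{a\in\mathcal X_C}g(a)\prod_{v\in C}\big(\delta+\mathbf 1[x_v=a_v]\big).$$

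Label the states of the unit for $C$ by the elements $a\in\mathcal X_C$. Give its edge to each $v\in C$ the potential $\delta+\mathbf 1[x_v=a_v]$, and multiply $g(a)$ into one of these potentials. If $q>|\mathcal X_C|$, let several states share a label $a$ and divide $g(a)$ equally among them. Summing out this unit yields $f_C$. All remaining edges get weight zero, so the remaining hidden units contribute a constant.

Finally, each factor in (3) or (5) depends only on the variables of one clique. For positive $\mathbb P_G$, the previous paragraph therefore applies to (3). For general $\mathbb P_G$, apply it to the product in (5). That product lies between $e^{-\epsilon}\mathbb P_G$ and $\mathbb P'_T$. Its sum over $x$ is thus at most one, and it remains at least $e^{-\epsilon}\mathbb P_G$ after normalization. $\square$

Smirnov [11] passes from approximate to exact representation for sigmoid belief networks by a fixed-point argument. Inverting $I_\delta$ is a linear counterpart of that step. Theorem 2 is compatible with the known advantages of depth [9], since $q$ may be exponential in $n$.

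### 3.1 Reading Off the DBT Weights

The weights in Theorem 1 are explicit: they are the logarithms of the tables (4), with the root table added on one edge. Only the clique marginals of the target are needed to compute them.

They are also of moderate size. Let $q=\max_tq_t$ and $\epsilon\le1$. Then $1-\lambda\ge\epsilon/(2m)$, so all table entries lie in $[\epsilon/(2mq),1]$, and all weights lie in $[-2\log(2mq/\epsilon),\,0]$.

Moreover, the proof only requires a hidden unit $t$ to have one state for each value of $X_{B_t}$ that has positive probability. This parallels the learning procedure of [8], which creates hidden states only for configurations seen in the data.

## 4 An Example

In Theorem 1 the weights depend on $\epsilon$, as they do in the definition of universal approximation and in the proof in [8]. The wording of [8, Thm. 2] could also be read as promising one $\theta$ for all $\epsilon$, that is, zero error. The following example rules out that reading. It uses a rank argument that is standard for latent class models [1].

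Let $G$ be the tree with edges $12,13,14,25,26$. Let $X_1$ be a fair bit, and copy it outward along the edges, flipping it independently with probability $1/3$ on each edge. Then $\mathbb P_G$ is positive and $|\mathcal X_{C_{\max}}|=4$. Take the junction tree in which the other four cliques are joined to $\{1,2\}$, each through its own separator. Attach the visible units $1$ and $2$ to the central unit $\{1,2\}$, and let $H$ be the state of that unit.

**Proposition 1 (Sharpness).** *If $H$ has at most three states, then $\inf_\theta\mathrm{KL}[\mathbb P_G\|\mathbb P'_T]>0$. If $H$ has four states, then $\mathbb P'_T\ne\mathbb P_G$ for every $\theta$.*

*Proof.* Put $U=(X_1,X_2)$, $A=(X_3,X_5)$ and $A'=(X_4,X_6)$. Let $P_u$ be the $4\times4$ matrix with entries $\mathbb P_G(U=u,A=a,A'=a')$, and define $Q_u$ likewise from $\mathbb P'_T$.

Under $\mathbb P_G$, the variables $A$ and $A'$ are independent given $U$, so each $P_u$ has rank one. Both arise from $U$ through the invertible transition matrix

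$$F=\begin{pmatrix}2/3&1/3\\1/3&2/3\end{pmatrix}^{\otimes2}.$$

Hence $\sum_uP_u=F^\top\mathrm{diag}_u\big(\mathbb P_G(U=u)\big)F$ is invertible.

Deleting the central unit disconnects the visible units of $T$ from one another. So $U$, $A$ and $A'$ are independent given $H$ under $\mathbb P_T$, and

$$Q_u=R^\top D_uR'.$$

Here $R$ and $R'$ are the transition matrices from $H$ to $A$ and to $A'$, and $D_u$ is diagonal with positive entries $\mathbb P_T(H=h,U=u)$.

With at most three states, $\det\sum_uQ_u=0$ for all $\theta$. By continuity of the determinant, $\mathbb P'_T$ stays a fixed distance away from $\mathbb P_G$, and Pinsker's inequality gives the first claim.

With four states, $\mathbb P'_T=\mathbb P_G$ would make $\sum_uQ_u$ invertible, and hence also $R$ and $R'$. Every $Q_u$ would then have rank four, whereas $P_u$ has rank one. $\square$

## 5 Conclusion

A DBT approximates its target because it can imitate sampling along the junction tree. A little noise at each unit makes the weights finite and costs at most a factor $e^{-\epsilon}$ in the probability of any outcome. This proves the approximation theorem of [8] with explicit weights and without a positivity assumption. With the same number of states, a single fully connected hidden layer represents positive targets exactly, which the tree in general cannot do.

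## References

1. Allman, E.S., Matias, C., Rhodes, J.A.: Identifiability of parameters in latent structure models with many observed variables. Annals of Statistics **37**(6A), 3099–3132 (2009)
2. Fulkerson, D.R., Gross, O.A.: Incidence matrices and interval graphs. Pacific Journal of Mathematics **15**(3), 835–855 (1965)
3. Lauritzen, S.L.: Graphical Models. Oxford University Press (1996)
4. Lauritzen, S.L., Spiegelhalter, D.J.: Local computations with probabilities on graphical structures and their application to expert systems. Journal of the Royal Statistical Society, Series B **50**(2), 157–224 (1988)
5. Montúfar, G.: Deep narrow Boltzmann machines are universal approximators. In: International Conference on Learning Representations (ICLR) (2015)
6. Montúfar, G., Morton, J.: Discrete restricted Boltzmann machines. Journal of Machine Learning Research **16**, 653–672 (2015)
7. Montúfar, G., Rauh, J.: Hierarchical models as marginals of hierarchical models. arXiv:1508.03606 (2015)
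8. Piatkowski, N.: Hyper-parameter-free generative modelling with deep Boltzmann trees. In: European Conference on Machine Learning (ECML PKDD). Springer (2019)
9. Reinhart, T., De les Coves, G.: Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731 (2026)
10. Salakhutdinov, R., Hinton, G.E.: Deep Boltzmann machines. In: International Conference on Artificial Intelligence and Statistics (AISTATS). pp. 448–455 (2009)
11. Smirnov, G.: Deep belief networks are exact. arXiv:2609.05572 (2026)
12. Wainwright, M.J., Jordan, M.I.: Graphical models, exponential families, and variational inference. Foundations and Trends in Machine Learning **1**(1–2), 1–305 (2008)
13. Wang, Y., Zhang, N.L., Chen, T.: Latent tree models and approximate inference in Bayesian networks. Journal of Artificial Intelligence Research **32**, 879–900 (2008)
14. Younes, L.: Synchronous Boltzmann machines can be universal approximators. Applied Mathematics Letters **9**(3), 109–113 (1996)
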